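# When Near-Optimal Fairness over Time Needs Only a Bounded Horizon: A Dichotomy for Ambulance Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotating ambulances among bases lets a planner share coverage among zones that cannot all be covered at once. We ask how many periods a rotation needs to approach the best max-min coverage attainable with unlimited time. We use the model of Lodi, Olivier, Pesant and Sankaranarayanan, with demands at most a fixed $k\ge2$ and no limit on relocations in a single period. We allow a fraction $\varepsilon$ of slack in either the fleet size or the efficiency requirement.

Every class of networks falls into one of two cases. If, for some $\rho\ge3$, no Delaunay graph of the class has a $\rho$-regular subgraph, then $O(\varepsilon^{-2}\log(1/\varepsilon))$ periods come within $\varepsilon$ of the optimum, whatever the numbers of zones, bases and ambulances. Planar road networks are in this case. Otherwise, no bounded horizon suffices even for $\varepsilon=1/25$, and no bounded average number of relocations per ambulance suffices for $\varepsilon=1/50$.

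## 1 Introduction

In a problem of fairness over time, a decision maker picks an efficient allocation in each of $T$ periods, and stakeholders judge the outcome by their average benefit. As $T$ grows, the attainable averages approach those of lotteries over efficient allocations. A term of office is short, however, so the value of the approach depends on how large $T$ must be.

Lodi et al. (2021) set up this framework and applied it to ambulances. They found the horizon needed for perfect fairness in some simple cases and observed that it can be impractically long. In their experiments they fixed $T=30$ for regions of 50 to 400 zones. Lodi et al. (2024) extended the framework to other ways of aggregating benefits. We address the question that the choice $T=30$ raises: must the horizon grow with the region?

For general benefits it must. With $n$ stakeholders and benefits in $[0,1]$, a sample of $O(\varepsilon^{-2}\log n)$ allocations reproduces a lottery to within $\varepsilon$ (Althöfer, 1994; Lipton and Young, 1994), and the logarithm is necessary (Klein and Young, 2015). Harris et al. (2019) use this bound for lotteries over facility locations. In a related perpetual scheduling problem, Mendoza-Cadena et al. (2026) obtain a constant guarantee for matroids and show that a logarithmic loss is unavoidable for general set systems.

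For static covering, geometry removes such logarithms. Set systems with few small traces have linear-size $\varepsilon$-nets and bounded integrality gaps (Pyrga and Ray, 2008; Varadarajan, 2010; Chan et al., 2012). It is enough that their Delaunay graphs have linearly many edges (Ackerman et al., 2021). The Delaunay graph of a set of bases joins two of them when they are the only ones in the set that reach some location in time.

**Our Contributions.** We determine exactly which classes of networks admit a horizon independent of size, for demands at most a fixed $k\ge2$ and with the slack described in the abstract (Theorem 18). Call a class *tame* if, for some $\rho\ge3$, none of its Delaunay graphs has a $\rho$-regular subgraph. This condition is strictly weaker than having linearly many edges, and it is both necessary and sufficient.

On a tame network, any lottery with $m$ ambulances can be turned into a schedule with at most $\gamma m$ spare ambulances that is efficient in every period. In every window of $t$ periods, each zone falls short of its lottery coverage by at most
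$$O\Big(\sqrt{\log(2kt/\gamma)/t}\Big),$$
where the constant depends only on $\rho$ (Theorem 12). Given the lottery, the schedule is found in expected polynomial time. The spares can be traded for a small loss of efficiency. The resulting horizon for accuracy $\varepsilon$ has the optimal order when $k$ is fixed and $\gamma\le\varepsilon^{12}$ (Theorem 16).

Conversely, any $\rho$-regular subgraph yields an instance, with demands 1 and 2, in which a lottery covers everyone at least a quarter of the time. Yet every efficient schedule with the same fleet and at most $\frac14\log_3\rho-2$ periods leaves some zone never covered. This obstruction survives small slack (Theorem 17).

The positive results have two limits. They bound coverage from below, so they concern max-min fairness; Remark 14 says what follows for the range objective of Lodi et al. They also bound only the total number of relocations, not the number in each period.

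Several of our tools are borrowed. Repeated halving comes from Matoušek et al. (1993), and repairing its failures with a few forced elements comes from quasi-uniform sampling (Varadarajan, 2010; Chan et al., 2012). Our count of small traces adapts arguments of Clarkson and Shor (1989) and Ackerman et al. (2021). To our knowledge, the size-independent horizon under this hypothesis and its converse are new.

Section 2 fixes the model and Section 3 gives examples. Section 4 treats tame networks. Section 5 proves the converse and the dichotomy, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\log$ is to base 2, and $k$ is an upper bound on the demands.

**Definition 1 (Network and instance).** A *network* is a finite set $B$ of bases together with a family $\mathcal R$ of subsets of $B$, called *reach sets*. An *instance* on the network consists of a set of open bases, a fleet size $m\ge1$, a fraction $f\in[0,1]$, and $n$ zones. Zone $i$ has a reach set $R_i\in\mathcal R$ and a demand $\zeta_i\in\{1,\dots,k\}$. Several zones may have the same reach set.

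A *configuration* is a vector $x\in\mathbb Z_{\ge0}^B$ that vanishes outside the open bases. It uses $|x|=\sum_b x_b$ ambulances. It *covers* zone $i$ if $\sum_{b\in R_i}x_b\ge\zeta_i$, and it is *efficient* if it covers at least $fn$ zones. Adding ambulances never uncovers a zone.

**Definition 2 (Lottery).** A *lottery* is a probability distribution on efficient configurations with $|x|\le m$. Its *coverage vector* $y$ lists the probability $y_i$ that zone $i$ is covered. An instance is *feasible* if it has a lottery, and then $h^\star$ denotes the maximum of $\min_i y_i$ over all lotteries.

Lotteries are the solutions of the continuous master problem of Lodi et al. (2021), divided by $T$.

**Definition 3 (Schedule).** A *schedule* is a sequence of configurations $x(1),\dots,x(T)$. The *coverage* of a zone is the fraction of periods in which it is covered. The number of *relocations* is $\sum_{t<T}\sum_b\max\{0,x_b(t+1)-x_b(t)\}$. A schedule is *efficient* if every $x(t)$ is efficient. It is *$\delta$-relaxed* if every $x(t)$ uses at most $(1+\delta)m$ ambulances and covers at least $(1-\delta)fn$ zones.

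A uniformly random period of a $0$-relaxed schedule is a lottery. Hence no such schedule, of any length, gives all zones coverage above $h^\star$.

**Definition 4 (Delaunay graph and tameness).** The *traces* on $Z\subseteq B$ are the sets $R\cap Z$ with $R\in\mathcal R$. The *Delaunay graph* $D(Z)$ has vertex set $Z$, and its edges are the traces of size two. For $\rho\ge3$, a network is *$\rho$-tame* if no $D(Z)$ has a nonempty $\rho$-regular subgraph. A class of networks is *tame* if all its members are $\rho$-tame for one common $\rho$.

Apart from standard probabilistic inequalities, the dichotomy rests on two published results.

**Theorem 5 (Pyber, Rödl and Szemerédi, 1995).** *For each $\rho\ge3$ there is $c_\rho\ge1$ such that, for all $\Delta\ge2$, every graph with $N$ vertices, maximum degree at most $\Delta$ and no $\rho$-regular subgraph has at most $c_\rho N\log\Delta$ edges.*

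The second is the lemma of Sauer (1972) and Shelah (1972). Call a set *shattered* if all its subsets are traces on it. If no set of size $d+1$ is shattered, then every set of size $N$ has at most $(N+1)^d$ traces. A shattered set of $\rho+1$ bases has a complete Delaunay graph, which is $\rho$-regular. So in a $\rho$-tame network,
$$\text{every set of } N \text{ bases has at most } (N+1)^\rho \text{ traces.}\tag{1}$$

## 3 Simple Cases

### 3.1 Zones Reached from Two Bases

Small reach sets alone do not make the horizon short.

**Example 6.** Take $2m$ bases, one zone of demand 1 for each pair of bases, and $f=0$. A uniformly random set of $m$ bases covers each zone with probability at least $3/4$. In a schedule with $m$ ambulances, fewer than $5m/3$ bases are occupied more than $3/5$ of the time. If $m>3\cdot2^T$, two of the other bases are occupied in exactly the same periods. Their zone has coverage at most $3/5$.

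### 3.2 Road Networks

In a *road network*, the bases are vertices of a directed graph with positive travel times. Every reach set has the form $\{b:d(b,v)\le t\}$, where $d$ is the shortest travel time, and the vertex $v$ and threshold $t$ may vary. The following contraction argument is standard; see, for example, Browne and Chang (2026).

**Proposition 7.** *Every Delaunay graph of a road network is a minor of the underlying undirected graph. In particular, planar road networks are $6$-tame, and the road networks that exclude any fixed minor form a tame class.*

*Proof.* Fix $Z$. Assign each vertex reachable from $Z$ to its nearest base in $Z$, breaking ties by a fixed order. If $v$ is assigned to $b$, then so is every vertex on a shortest path from $b$ to $v$. Thus the cell of $b$ is connected and contains $b$.

Suppose that the reach set given by $(v,t)$ has trace $\{b,b'\}$. Let $u$ lie on a shortest path from $b$ to $v$, and let $u$ be assigned to $b''$. Then
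$$d(b'',v)\le d(b,u)+d(u,v)\le t,$$
so $b''\in\{b,b'\}$. The same holds along a shortest path from $b'$. The two paths join $b$ to $b'$ within their two cells, so these cells are adjacent. Contracting the cells proves the first claim.

Every planar graph has a vertex of degree at most 5, and graphs excluding a fixed minor have bounded average degree (Mader, 1967). This gives the other claims. $\blacksquare$

### 3.3 Other Tame Networks

**Example 8.** If each base lies in at most $\Delta$ distinct reach sets, where $\Delta\ge2$, then the network is $(\Delta+1)$-tame. Such networks can be expanders, so tameness does not require small separators.

Nor does it require linearly many Delaunay edges. Pyber et al. (1995) construct graphs with $N$ vertices, $\Omega(N\log\log N)$ edges and no 3-regular subgraph. Taking their edges as reach sets gives 3-tame networks.

## 4 General Tame Networks

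In this section the network is $\rho$-tame. Unless stated otherwise, constants depend only on $\rho$.

### 4.1 Counting Traces

A set of bases may have superlinearly many traces. We show that a small subset meets all but linearly many of them.

**Lemma 9.** *There is an integer constant $a\ge1$ with the following property. For every $Z\subseteq B$ and every integer $L\ge2$, there is $S_L\subseteq Z$ with $|S_L|\le|Z|/L$ such that at most $L^a|Z|$ nonempty traces on $Z$ have size at most $L$ and avoid $S_L$.*

*Proof.* Let $c=c_\rho$, and choose $a$ so large that
$$(7c(a+1))^\rho\le2^{a-2\rho-2}.\tag{2}$$
Let $\mathcal F$ be an inclusion-maximal family of nonempty traces of size at most $L$ such that each base lies in at most $L^a$ members. Let $S_L$ consist of the bases that lie in exactly $L^a$ members.

By maximality, every nonempty trace of size at most $L$ that avoids $S_L$ belongs to $\mathcal F$. Also $|\mathcal F|\le L^a|Z|$. It remains to bound $|S_L|$, which we do through a better bound on $|\mathcal F|$.

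Let $G$ be the graph on $Z$ that joins two bases when they lie in a common member of $\mathcal F$. Fix one such member for each edge and call it the witness of the edge. The maximum degree of $G$ is at most $L^{a+1}$.

Take any $U\subseteq Z$, and form $U'$ by keeping each base of $U$ independently with probability $1/L$. An edge of $G[U]$ *survives* if its witness meets $U'$ in exactly its two ends. This happens with probability at least
$$L^{-2}(1-1/L)^{L-2}\ge\frac1{3L^2}.$$
The surviving edges form a subgraph of $D(U')$ with maximum degree at most $L^{a+1}$. By Theorem 5, there are at most $c(a+1)|U'|\log L$ of them. Taking expectations and using $\log L\le L$, we find that $G[U]$ has at most $3c(a+1)L^2|U|$ edges.

Hence every nonempty induced subgraph of $G$ has a vertex of degree at most $d:=6c(a+1)L^2$. We can therefore order $Z$ so that each base has at most $d$ later neighbors.

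A member of $\mathcal F$ with first base $u$ lies in the set formed by $u$ and its later neighbors, and it is a trace on that set. By (1),
$$|\mathcal F|\le(d+2)^\rho|Z|\le\big(7c(a+1)L^2\big)^\rho|Z|\le L^{a-2}|Z|,$$
where the last step uses (2) and $L\ge2$. Counting incidences gives $L^a|S_L|\le L|\mathcal F|$, so $|S_L|\le|Z|/L$. $\blacksquare$

**Lemma 10.** *There is a constant $a_1\ge1$ with the following property. For every $Z\subseteq B$ and $\beta\in(0,1/2]$, there is $S\subseteq Z$ with $|S|\le\beta|Z|$ such that at most $\beta^{-a_1}|Z|$ nonempty traces on $Z$ avoid $S$.*

*Proof.* For each power of two $L\ge2$, we construct a set $H_L\supseteq S_L$ that meets every trace with size in $(L/2,L]$. For $L>2|Z|$ the empty set will do.

For smaller $L$, start with $S_L$ and add each base of $Z$ independently with probability $\min\{1,2(a+1)\ln L/L\}$. A trace with size in $(L/2,L]$ is missed with probability at most $L^{-a-1}$, and at most $L^a|Z|$ such traces avoid $S_L$. Add one base from each missed trace. The resulting set satisfies
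$$\mathbb E|H_L|\le\frac{2+2(a+1)\ln L}{L}\,|Z|\le\frac{2a+4}{\sqrt L}\,|Z|.$$
Put $a'=4a+8$. With probability at least $1/2$ we have $|H_L|\le a'|Z|/\sqrt L$. Fix such an outcome for each $L$.

Let $L_0$ be the least power of two with $4a'/\sqrt{L_0}\le\beta$, and let $S=\bigcup_{L\ge L_0}H_L$. Summing the geometric series gives $|S|\le\beta|Z|$.

A trace that avoids $S$ has size at most $L_0$ and avoids $S_{L_0}$. By Lemma 9, at most $L_0^a|Z|$ nonempty traces do so. Since $L_0\le32a'^2/\beta^2$ and $\beta\le1/2$, we have $L_0^a\le\beta^{-a_1}$ for a suitable $a_1$. $\blacksquare$

### 4.2 Building the Schedule

We split a list of configurations into two halves that treat almost all zones alike. Spare ambulances take care of the exceptions.

**Lemma 11.** *There is a constant $C_1$ with the following property. Consider a list of $2p$ configurations, each with at most $m$ ambulances, and let $\eta\in(0,1]$. There are a split of the list into two halves of size $p$ and a configuration $s$ with $|s|\le\eta m$ such that, for each zone not covered by $s$, the numbers of configurations covering it in the two halves differ by at most*
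$$C_1\sqrt{p\log(2kp/\eta)}.$$

*Proof.* Let $Z$ be the set of bases occupied somewhere in the list, so $|Z|\le2pm$. Put $\beta=\eta/(8kp)$ and take $S$ from Lemma 10.

The *type* of zone $i$ is the pair $(R_i\cap Z,\zeta_i)$. It determines which configurations of the list cover the zone. Call a type *exposed* if its trace is nonempty and avoids $S$. There are at most $k\beta^{-a_1}|Z|$ exposed types.

Group the list into $p$ pairs, and divide each pair between the halves by an independent fair coin. For a fixed type, the difference between its two counts is a sum of $p$ independent symmetric variables in $[-1,1]$. Call an exposed type *bad* if this difference exceeds
$$\lambda=\sqrt{2p\ln(2k\beta^{-a_1-1})}$$
in absolute value. By Hoeffding's inequality, this has probability at most $\beta^{a_1+1}/k$. So with probability at least $1/2$ there are at most $2\beta|Z|$ bad types. Fix such a split.

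Enlarge $S$ by one base from the trace of each bad type, and let $s$ put $k$ ambulances on each base of the enlarged set. Then $|s|\le3k\beta|Z|\le\eta m$.

A zone not covered by $s$ either has an empty trace, in which case both counts are zero, or has an exposed type that is not bad. Finally, $1/\beta\le(2kp/\eta)^3$, so $\lambda\le C_1\sqrt{p\log(2kp/\eta)}$ for a suitable $C_1$. $\blacksquare$

**Theorem 12.** *There is a constant $C$, depending only on $\rho$, with the following property. Take an instance on a $\rho$-tame network and any distribution on configurations with at most $m$ ambulances. Let $y_i$ be the probability that it covers zone $i$. For all $\gamma\in(0,1]$ and $T\ge1$, there is a schedule with $T$ periods such that:*

1. *each $x(t)$ is a configuration in the support of the distribution plus at most $\gamma m$ ambulances;*
2. *in every window of $w$ consecutive periods, each zone $i$ is covered at least*
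$$wy_i-C\sqrt{w\log(2kw/\gamma)}$$
*times.*

*For fixed $\rho$ and an explicitly listed distribution, the schedule can be found in expected time polynomial in $T$ and the input size.*

*Proof.* **Construction.** Let $N$ be the least power of two with $N\ge T\log(2n)$. Draw $N$ configurations independently. By Hoeffding's inequality and a union bound, with probability at least $1/2$ each zone $i$ is covered by at least a fraction $y_i-T^{-1/2}$ of them. Fix such a list.

Halve the list recursively down to single configurations. Call every list that arises a *block*. A block of size $2p$ is split by Lemma 11 with $\eta=\gamma/(2p)$, which also gives it a spare configuration.

Order the $N$ configurations so that every block is consecutive. Add to each configuration the spares of all blocks that contain it, and keep the first $T$ results. The number of added ambulances in any period is at most $\gamma m(1/2+1/4+\cdots)\le\gamma m$. This proves the first statement.

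**Coverage within a block.** Fix a zone $i$ and a block $Q$ of size $q\le T$. If the spare of a larger block containing $Q$ covers $i$, then $i$ is covered throughout $Q$.

Otherwise, follow the chain of blocks from the whole list down to $Q$. Passing from size $2p$ to size $p$ changes the fraction of original configurations that cover $i$ by at most
$$\frac{C_1\sqrt{p\log(4kp^2/\gamma)}}{2p}\le C_1\sqrt{\frac{\log(2kp/\gamma)}p}.$$
Here $p=2^jq$ with $j\ge0$, so $\log(2kp/\gamma)\le(j+1)\log(2kq/\gamma)$. The series $\sum_j\sqrt{(j+1)2^{-j}}$ converges, and the initial error $T^{-1/2}$ is at most $q^{-1/2}$.

In both cases, therefore, zone $i$ is covered at least
$$qy_i-C_2\sqrt{q\log(2kq/\gamma)}\tag{3}$$
times in $Q$, for a constant $C_2$.

**Coverage within a window.** A window of length $w$ is a disjoint union of blocks, with at most two of each size $q\le w$. The sum of $\sqrt q$ over these blocks is at most $7\sqrt w$. Adding (3) over them proves the second statement with $C=7C_2$.

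**Running time.** The family in Lemma 9 can be built greedily. There are polynomially many random choices. Each succeeds with probability at least $1/2$, can be checked in polynomial time, and is repeated until it succeeds. $\blacksquare$

### 4.3 The Horizon

Theorem 12 gives a short horizon with either kind of slack. With spares, it also lets us reach $h^\star$ exactly.

**Corollary 13.** *Let $y$ be the coverage vector of a lottery on a $\rho$-tame network, and let $\varepsilon,\gamma\in(0,1]$. The following hold for a constant $C'$ that depends only on $\rho$.*

*(a) For every $T\ge C'\varepsilon^{-2}\log(2k/(\varepsilon\gamma))$, some efficient schedule with $T$ periods and at most $(1+\gamma)m$ ambulances gives each zone $i$ coverage at least $y_i-\varepsilon$.*

*(b) For every $T\ge C'\varepsilon^{-2}\log(2k/\varepsilon)$, the same coverage is given by a schedule with $T$ periods that uses at most $m$ ambulances and covers at least $(1-\varepsilon)fn$ zones in every period.*

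*(c) Let $\theta>0$, and suppose that $\theta\le h^\star\le1-\theta$ and $m\ge3k/\gamma$. For every $T$ above a bound depending only on $\rho,k,\gamma,\theta$, some efficient schedule with $T$ periods and at most $(1+\gamma)m$ ambulances gives every zone coverage at least $h^\star$.*

*Proof.* **Part (a).** Apply Theorem 12 with $w=T$. For $C'$ large enough, the stated bound on $T$ gives $C\sqrt{\log(2kT/\gamma)/T}\le\varepsilon$. Adding ambulances preserves efficiency.

**Part (b).** We first withdraw the vehicles that will serve as spares. Put $g=\lceil4k/\varepsilon\rceil$. For each configuration of the lottery, divide the $m$ vehicles, idle ones included, into $g$ groups of size at least $\lfloor m/g\rfloor$.

A covered zone stays covered as long as some fixed set of at most $k$ vehicles remains. So for all but at most $k$ groups, removing the group leaves that zone covered. It follows that for at least half of the groups, removal loses at most a fraction $2k/g\le\varepsilon/2$ of the covered zones. Remove one of these groups uniformly at random. Each covered zone is then lost with probability at most $2k/g\le\varepsilon/2$.

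Apply Theorem 12 to the resulting distribution with $\gamma=1/g$. For $C'$ large enough, the further loss in coverage is at most $\varepsilon/2$. At most $\lfloor m/g\rfloor$ ambulances are added, so the fleet stays within $m$.

**Part (c).** Put $j=\lfloor\gamma m/(3k)\rfloor$ and $\kappa=\gamma/(6k)$, so that $j/m\ge\kappa$. Draw $x$ and $x'$ independently from an optimal lottery, whose coverage vector we again call $y$. Choose $j$ occupied bases of $x'$ uniformly at random, or all of them if there are fewer. Add $k$ ambulances to $x$ at each chosen base.

Zone $i$ is now covered with probability at least $y_i+\kappa y_i(1-y_i)$. This expression increases with $y_i$, so it is at least $h^\star+\kappa\theta/2$. Apply (a) to the enlarged fleet, with accuracy $\kappa\theta/2$ and spare fraction $\gamma/3$. The total fleet is at most $(1+\gamma/3)^2m\le(1+\gamma)m$. $\blacksquare$

**Remark 14.** Lodi et al. (2021) minimize the range $\phi(y)=\max_iy_i-\min_iy_i$. The schedules in (a) and (b) have range at most
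$$\phi(y)+\varepsilon+(1-\max_i y_i).$$
By efficiency, the last term is at most $1-f$. It vanishes when the lottery always covers some zone, as happens in all the solutions they report.

**Remark 15.** Part (a) implies a constant integrality gap for set cover on tame networks, including those of Example 8. Let $z\ge0$ give total weight at least 1 to each $R_i$. Place $m=\lceil\sum_bz_b\rceil$ ambulances independently, in proportion to $z$. With unit demands, $y_i\ge1-1/e$. Taking $f=0$, $\varepsilon=1/2$ and $\gamma=1$, we find that $O(1)$ configurations, and hence $O(m)$ bases, cover all zones.

### 4.4 Tightness

For fixed $k$ and small $\gamma$, the order of the horizon in Corollary 13(a) cannot be improved. Letting $\gamma$ tend to zero below also shows that some slack is needed for a bounded horizon.

**Theorem 16.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $0<\gamma\le\varepsilon^{12}$, there is a feasible instance with unit demands on a $4$-tame network such that every efficient schedule with at most $(1+\gamma)m$ ambulances and at most $c\,\varepsilon^{-2}\log(1/\gamma)$ periods gives some zone coverage below $h^\star-\varepsilon$.*

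*Proof.* **A matrix.** As in Klein and Young (2015), we start from a random matrix. Put
$$\nu=\lceil\gamma^{-1/2}\rceil,\qquad N=\lceil\varepsilon^{-2}\ln\nu\rceil,\qquad g=\Big\lfloor\frac1{50\varepsilon^2}\Big\rfloor,\qquad q=\lfloor\log_{24}\sqrt\nu\rfloor,$$
and $K=gq$. Then $K\ge c\,\varepsilon^{-2}\log(1/\gamma)$. Since $\nu\ge\varepsilon^{-6}$, we also have $K\le N=O(\nu^{1/3}\ln\nu)$.

Let $A$ be a uniformly random $0/1$ matrix with $N$ rows and $\nu$ columns. By Hoeffding's inequality, all column means are at least $1/2-\varepsilon$, except with probability at most $1/\nu$.

Fix a nonempty multiset of at most $K$ rows, with multiplicities $\mu_j$. Divide its distinct rows into at most $q$ groups of size at most $g$. For a column $i$ and a group $J$, let
$$Y=\sum_{j\in J}\mu_j(2A_{ji}-1).$$
This variable is symmetric, and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund and Cauchy–Schwarz inequalities, with probability at least $1/24$,
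$$Y\le-\sqrt{\mathbb EY^2/2}\le-\frac1{\sqrt{2g}}\sum_{j\in J}\mu_j\le-5\varepsilon\sum_{j\in J}\mu_j.$$
This holds for all groups at once with probability at least $24^{-q}\ge\nu^{-1/2}$. In that event, the mean of column $i$ over the multiset is at most $1/2-5\varepsilon/2$.

The columns are independent, so the probability that no column behaves in this way is at most $e^{-\sqrt\nu}$. There are at most $(N+1)^K=\exp(O(\nu^{1/3}\ln^2\nu))$ multisets. For small $\varepsilon_0$ we can therefore fix $A$ with two properties: all column means are at least $1/2-\varepsilon$, and every nonempty multiset of at most $K$ rows has a column of mean at most $1/2-5\varepsilon/2$.

**A network.** Take Boolean variables $\xi_1,\dots,\xi_\nu$ and $u_1,\dots,u_N$. Impose the two-literal clauses $u_j\Rightarrow(\xi_i=A_{ji})$. Impose also $u_1\vee\dots\vee u_N$, split into three-literal clauses with the usual auxiliary variables. The formula has size $O(N\nu)$, and the vectors $\xi$ of its satisfying assignments are exactly the rows of $A$.

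For a variable with $o$ occurrences, create a cycle of $2(o+1)$ bases, labeled alternately true and false. There are three kinds of reach sets:

- each edge of a cycle;
- for each clause, a set containing one base with the appropriate label for each literal;
- for each $\xi_i$, a single true base of its cycle.

Choose the sets of the last two kinds to be pairwise disjoint. Then each base lies in at most three reach sets, so the network is 4-tame.

Give each set of the first two kinds $\nu+1$ *check zones*, and each set of the third kind one *output zone*. Let $fn$ be the number of check zones. A configuration is then efficient exactly when it covers all check zones.

Let $m$ be half the number of bases. For small $\varepsilon_0$ we have $m=O(\nu^{4/3}\ln\nu)<1/\gamma$, so no spare ambulance is available. An efficient configuration with at most $m$ ambulances must occupy, on each cycle, exactly the true bases or exactly the false ones. These configurations correspond to the satisfying assignments, and each covers the output zones according to a row of $A$.

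The uniform lottery over one such configuration per row shows that $h^\star\ge1/2-\varepsilon$. Every efficient schedule with at most $K$ periods gives some output zone coverage at most $1/2-5\varepsilon/2<h^\star-\varepsilon$. $\blacksquare$

## 5 Networks That Are Not Tame

### 5.1 Regular Subgraphs Force Long Horizons

Example 6 relied on every pair of bases being a reach set. An arbitrary regular graph may be bipartite or have large girth, so we need a different argument. We show that a fair schedule reveals most of a hidden matching, while a short schedule carries too little information to do so.

**Theorem 17.** *Suppose that some Delaunay graph of a network has a $\rho$-regular subgraph, and let $0\le\delta<1/16$. Then the network has an instance with demands 1 and 2, $f\ge0.95$ and $h^\star\ge1/4$ in which every $\delta$-relaxed schedule with*
$$T\le\tfrac14\log_3\rho-2$$
*gives some zone coverage at most $4\delta$.*

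*Proof.* Let $G$ be the regular subgraph, and let $N$ be its number of vertices. Put $K=\lfloor\frac14\log_3\rho\rfloor-2$ and $m=\lfloor N/4\rfloor$. Note that $m\ge1$, since $N>\rho\ge3$.

After $j<m$ disjoint edges have been chosen, at least $N\rho/2-2j\rho\ge2\rho(m-j)$ edges are disjoint from all of them. Multiplying these bounds and dividing by $m!$ shows that $G$ has at least $(2\rho)^m$ matchings with $m$ edges.

**The instances.** For each such matching $M$, define an instance $I_M$ with fleet size $m$. The open bases are the vertices $V(M)$ of the matching. Each edge of $G[V(M)]$ is a trace on $V(M)$, so it can carry zones.

Give each edge of $M$ a number $\Lambda$ of zones of demand 1. Give each other edge of $G[V(M)]$ one zone of demand 2, and let $E$ be the number of these zones. Set $fn=\Lambda m$. Choose $\Lambda$ so large that $f\ge0.95$ and
$$\delta m+E/\Lambda<\lfloor\delta m\rfloor+1.\tag{4}$$

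Place one ambulance at a uniformly random end of each edge of $M$, independently. This is always efficient. It covers each zone of demand 1 surely and each zone of demand 2 with probability $1/4$. Hence $h^\star\ge1/4$.

If $K<1$, nothing remains to be proved. Otherwise $N>\rho\ge3^{12}$, and so $N\le5m$. Suppose, for a contradiction, that every $I_M$ has a $\delta$-relaxed schedule with at most $K$ periods that gives all zones coverage above $4\delta$.

**A schedule reveals half of its matching.** Fix $M$ and its schedule. If $u$ edges of $M$ hold no ambulance in some period, then
$$\Lambda(m-u)+E\ge(1-\delta)\Lambda m.$$
By (4) and the integrality of $u$, we get $u\le\delta m$. So in that period, the number of edges of $M$ holding two or more ambulances is at most
$$(1+\delta)m-(m-u)\le2\delta m.$$

For an edge $e=\{b,b'\}$ of $G[V(M)]$, let $o(e)$ be the fraction of periods with $x_b(t)+x_{b'}(t)\ge2$. We have just shown that $\sum_{e\in M}o(e)\le2\delta m$. Thus at least $m/2$ edges of $M$ have $o(e)\le4\delta$.

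For $e\notin M$, the value $o(e)$ is the coverage of the zone on $e$, so $o(e)>4\delta$. Therefore the edges with $o(e)\le4\delta$ all belong to $M$, and they make up at least half of it.

**Counting.** The values $o(e)$ are determined by $V(M)$ and the table of values $\min\{x_b(t),2\}$ for $b\in V(M)$. There are at most $2^N\le32^m$ choices for $V(M)$. The number of tables is at most
$$\sum_{T=1}^{K}3^{2mT}\le2\cdot3^{2mK}\le2\cdot81^{-m}\rho^{m/2}.$$
The rest of $M$ is recovered by repeatedly naming the partner of the first unmatched vertex of $V(M)$. This allows at most $\rho^{m/2}$ possibilities. So the number of matchings is at most
$$2\,(32/81)^m\rho^m<(2\rho)^m,$$
a contradiction. $\blacksquare$

### 5.2 The Dichotomy

**Theorem 18.** *Fix $k\ge2$ and a class of networks, and consider all feasible instances on these networks with demands at most $k$. The following statements are equivalent.*

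1. *The class is tame.*
2. *There is a constant $C$ such that, for all $\varepsilon\in(0,1/2]$, all $T\ge C\varepsilon^{-2}\log(1/\varepsilon)$ and every lottery with coverage vector $y$, some efficient schedule with $T$ periods and at most $(1+\varepsilon)m$ ambulances gives each zone $i$ coverage at least $y_i-\varepsilon$.*
3. *The same holds for schedules that instead use at most $m$ ambulances and cover at least $(1-\varepsilon)fn$ zones in every period.*
4. *There is a constant $Q$ such that every instance has a $\frac1{50}$-relaxed schedule, of some length, with at most $Qm$ relocations and all coverages at least $h^\star-\frac1{50}$.*
5. *There is a constant $T_0$ such that every instance has a $\frac1{25}$-relaxed schedule with at most $T_0$ periods and all coverages at least $h^\star-\frac1{25}$.*

*Proof.* Statement 1 implies Statements 2 and 3 by Corollary 13(a) and (b).

Each of Statements 2 and 3 implies Statement 4. Take an optimal lottery, $\varepsilon=1/50$ and the least admissible $T$. The resulting schedule has at most $2mT$ relocations.

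Now assume Statement 4. Cut the schedule greedily into maximal intervals, each with at most $m/50$ relocations between its own periods. Every interval but the last, together with the step that leaves it, accounts for more than $m/50$ relocations. So the number $J$ of intervals is at most $50Q+1$.

Replace each interval by the componentwise maximum of its configurations. This uses at most $(1+1/25)m$ ambulances and covers every zone that is covered anywhere in the interval.

Form a schedule with $50J$ periods. An interval that took a fraction $\alpha$ of the old schedule receives $\lfloor50J\alpha\rfloor$ periods, and leftover periods go to any interval. Each zone loses at most $J/(50J)=1/50$ of its coverage. This proves Statement 5 with $T_0=50(50Q+1)$.

Finally, assume Statement 5 and suppose that the class is not tame. Choose $\rho$ with $\frac14\log_3\rho-2\ge T_0$. Some network of the class has a Delaunay graph with a $\rho$-regular subgraph. Theorem 17 with $\delta=1/25$ gives an instance in which every $\frac1{25}$-relaxed schedule with at most $T_0$ periods has a zone of coverage at most
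$$\frac4{25}<\frac14-\frac1{25}\le h^\star-\frac1{25}.$$
This contradicts Statement 5. $\blacksquare$

## 6 Conclusion

For demands at most a fixed $k\ge2$, and with small slack in the fleet or in efficiency, one graph-theoretic property decides whether near-optimal max-min fairness needs more time in larger regions. If the Delaunay graphs exclude regular subgraphs of some degree, then $O(\varepsilon^{-2}\log(1/\varepsilon))$ periods suffice at every size. Otherwise a constant gap persists for every fixed horizon. On tame networks, a solution of the continuous master problem can be rounded to such a schedule in expected polynomial time.

We have not classified the networks with a bounded horizon when all demands equal 1, when coverage must also be approximated from above, or when relocations are limited in each single period.
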